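# THE SHARP RATE OF CONVERGENCE OF SUMT WITHOUT PARAMETERS

Claude

*Autonomous unpublished manuscript*

The parameter-free SUMT of Fiacco and McCormick is analyzed for arbitrary real functions on an arbitrary set, assuming a strictly feasible start and global minimization of each subproblem to within a tolerance. The worst-case number of exact minimizations needed to approach the objective value of a given strictly feasible point is determined up to an additive constant, provided the accuracy is fine enough and the product of initial gap and barrier value is at least 2. Sharp asymptotic rates follow under a growth condition on the barrier, and the limiting error ratio is found for convex programs with finite value, with no nondegeneracy assumption.

---

LET $f,g_1,\dots,g_m$ be real functions on a set $X$. The problem to be treated is

$$(A):\ \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0.\qquad(i=1,\dots,m)$$

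Fiacco and McCormick [1] pass from a strictly feasible point $x^k$ to a point $x^{k+1}$ that minimizes

$$Q(x,x^k)\equiv\frac1{f(x^k)-f(x)}+B(x),\qquad B(x)\equiv\sum_{i=1}^m\frac1{g_i(x)},$$

among the strictly feasible points with $f(x)<f(x^k)$. They prove that $f(x^k)$ tends to the optimal value for smooth convex programs with bounded level sets and strictly convex $Q$. Danskin [2] needs only continuous functions on a compact feasible set whose optimal value can be approached from the interior. The technique is one of Huard's methods of centers [3], for which convergence in topological spaces is treated in reference 4.

These theorems give no rate, and the rates known to us rest on convexity or smoothness. Lootsma [5] obtained the limiting ratio of successive errors for parameter-free penalty functions at a nondegenerate solution. Linear rates for other methods of centers are due to Pironneau and Polak [6] and Mifflin [7]; see also Grossmann and Kaplan [8]. For linear programs, Renegar [9] counted Newton steps for logarithmic centers, and den Hertog, Roos, and Terlaky [10] did so for the inverse barrier with a parameter.

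This paper gives a sharp iteration bound that needs no convexity, continuity, or compactness. Let $y$ be strictly feasible, with $D=f(x^0)-f(y)>0$. With exact minimization, the argument of references 1 and 2 shows that $f(x^k)-f(y)\ge\epsilon$ forces $k\le DB(y)+D/\epsilon$. We replace this by

$$k<\sqrt{2DB(y)}+\log_2\log_2\!\Big(2+\frac1\epsilon\sqrt{\frac{D}{2B(y)}}\Big)+1 .$$

When $DB(y)\ge2$ and $\epsilon\le\sqrt{D/(2B(y))}$, the right side cannot be lowered by 6, even for polynomial problems in one variable. To our knowledge, no bound of this kind was known for the $Q$ function.

The proof compares $x^{k+1}$ with $x^{k+2}$ in the $k$th subproblem. Lemma 1 of reference 1 makes this comparison to show that $B(x^k)$ increases, and we keep track of the size of the increase. Building a worst case by interpolation of such inequalities is an idea familiar from the study of gradient methods [12].

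The next section proves the bound and its sharpness. The third section derives asymptotic rates from the growth of $B$ near the optimal value. The fourth expresses the limiting error ratio through Lagrange multipliers, and the last discusses the scope of the results.

## THE CONVERGENCE THEOREM

WE WRITE $R^0\equiv\{x\mid g_i(x)>0,\ \text{all } i\}$, $R_k^0\equiv\{x\mid f(x)<f(x^k)\}$, and $v_0\equiv\inf_{R^0}f\ge-\infty$. This section uses one condition.

**C1.** $R^0$ is not empty.

Given tolerances $\delta_k\ge0$, a *run* starts at some $x^0\in R^0$ and selects points $x^{k+1}\in R^0\cap R_k^0$ such that

$$Q(x^{k+1},x^k)\le Q(x,x^k)+\delta_k\quad\text{for all }x\in R^0\cap R_k^0.\tag{1}$$

It stops if $R^0\cap R_k^0$ is empty, in which case $f(x^k)=v_0$. It is *exact* if every $\delta_k$ is zero. We put $\alpha_k\equiv f(x^k)-f(x^{k+1})$.

NOTE. Since $Q>0$, a point satisfying (1) exists whenever $\delta_k>0$ and the run has not stopped. Under the hypotheses of reference 1 or 2, $v_0$ is the minimum of (A), so part (a) below contains the convergence assertions of both.

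For positive $D,b,\epsilon$, define

$$\eta\equiv\sqrt{D/(2b)},\qquad \Lambda\equiv\sqrt{2Db}+\log_2\log_2(2+\eta/\epsilon).$$

**THEOREM 1.** *Assume* C1.

(a) *If $\sum_k1/(1+\delta_k)=\infty$, then $f(x^k)\to v_0$ in every infinite run. If the series converges, this conclusion fails for some run on the problem of minimizing $x$ subject to $x\ge0$.*

(b) *In any run, if $y\in R^0$ and $k$ satisfy*

$$f(x^0)-f(y)\le D,\qquad B(y)+\sum_{j<k}\delta_j\le b,\qquad f(x^k)-f(y)\ge\epsilon,\tag{2}$$

*then $k<\Lambda+1$.*

(c) *Let $Db\ge2$ and $\epsilon\le\eta$. There is a problem on the real line, with linear objective, one polynomial constraint, and compact feasible set, for which an exact run satisfies* (2) *with some $y\in R^0$ and some $k>\Lambda-5$. Its first $k$ subproblems have unique minimizers.*

The proof uses two lemmas. The first concerns the function

$$W(w)\equiv\begin{cases}w/4,&0\le w\le8,\\ 2+\log_2\log_7(w-1),&w\ge8.\end{cases}$$

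This function is continuous and increasing, with slope at most $1/4$. Moreover,

$$W(w)<1+\log_2\log_2(2+w).\tag{3}$$

On $[0,8]$ this follows from concavity of the right side and the values at the endpoints. For $w\ge8$ it follows from $\log_27>2$.

**LEMMA 1.** *For all $w,w'>0$,*

$$\frac1{2w}+\frac{w^2}{w+w'}\ge1+W(w)-W(w').$$

*Proof.* We have $w^2/(w+w')\ge(3w-w')/4$ and $1/(2w)+w/2\ge1$. Hence the left side is at least $1+(w-w')/4$. This settles the cases $w'\le w$ and $w<w'\le8$.

Now let $w'>\max(w,8)$. If $w'\le w^2-w$, the left side is at least 1 and the right side is at most 1. If $w'>w^2-w$, it suffices to show that $W(w')\ge W(w)+1$.

For $w\le4$ this holds because $W(w')\ge2$. For $w>4$ we have $w'-1\ge(w-1)^2$, so

$$W(w')\ge3+\log_2\log_7(w-1).$$

The last expression equals $W(w)+1$ when $w\ge8$. On $[4,8]$ it is concave, and it is at least $1+w/4$ at both endpoints (at $w=4$ because $3^2>7$). It is therefore at least $W(w)+1$ there as well. ∎

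**LEMMA 2.** *Let $\xi_0>\xi_1>\cdots$ be a finite or infinite sequence, and put $a_j=\xi_j-\xi_{j+1}$. Suppose numbers $B_1,B_2,\dots$ satisfy*

$$B_{j+2}-B_{j+1}\ge d_j\equiv\frac1{a_j}-\frac1{a_j+a_{j+1}}.\tag{4}$$

*Then, for each $j$, the quantity $1/(\xi_j-\xi_l)+B_l$ is nondecreasing in $l>j$. It is strictly increasing if the inequalities* (4) *are strict.*

*Proof.* The function $s\mapsto1/s-1/(s+a_l)$ decreases for $s>0$, and $\xi_j-\xi_l\ge a_{l-1}$. Thus

$$B_{l+1}-B_l\ge d_{l-1}\ge\frac1{\xi_j-\xi_l}-\frac1{\xi_j-\xi_{l+1}}.\qquad∎$$

*Proof of Theorem 1.* (a) Suppose that $\lim f(x^k)>v_0$. Then there are $y\in R^0$ and $\epsilon>0$ with $f(x^k)-f(y)\ge\epsilon$ for all $k$. Taking $x=y$ in (1) gives $1/\alpha_k\le1/\epsilon+B(y)+\delta_k$. Hence $\sum\alpha_k=\infty$, which is impossible because $f(x^k)$ is bounded below.

If the series converges, choose $N$ with $\delta_k\ge1$ for $k\ge N$, and put $s=\sum_{k\ge N}1/\delta_k<\infty$. For $f(x)=g_1(x)=x$, the minimum of $Q(x,x^k)$ is $4/x^k$, attained at $x^k/2$. Start at $x^0=2^{N+1}s$ and take exact steps until $x^N=2s$. Thereafter set $x^{k+1}=x^k-1/\delta_k$. Then $x^k$ decreases to $s>0$, and for $k\ge N$,

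$$Q(x^{k+1},x^k)\le\delta_k+1/s\le\delta_k+4/x^k.$$

So (1) holds at every step, although $v_0=0$.

(b) Put $a_j=\alpha_j$ for $j<k$ and $a_k=f(x^k)-f(y)$. Apply (1) at step $j$ with $x=x^{j+2}$ if $j<k-1$, and with $x=y$ if $j=k-1$. On adding these inequalities, the barrier values telescope and we obtain

$$\sum_{j<k}\Big(\frac1{a_j}-\frac1{a_j+a_{j+1}}\Big)\le B(y)+\sum_{j<k}\delta_j\le b.$$

Also $\sum_{j<k}a_j\le D$. Put $M=\sqrt{2Db}$ and $w_j=\eta/a_j$. The two inequalities become

$$\sum_{j<k}\frac{w_j^2}{w_j+w_{j+1}}\le\eta b=\frac M2,\qquad \sum_{j<k}\frac1{2w_j}\le\frac D{2\eta}=\frac M2.$$

Adding them and applying Lemma 1 gives $M\ge k+W(w_0)-W(w_k)$. Since $W\ge0$ and $w_k\le\eta/\epsilon$, we have $k\le M+W(\eta/\epsilon)$. Inequality (3) now gives $k<\Lambda+1$.

(c) Multiplying $f$ and the constraint by the same positive number does not change an exact run. We may therefore assume $\eta=1$, so that $D=2b=M\ge2$ and $\epsilon\le1$.

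Put $n=\lfloor M\rfloor-2$ and $e_l=2^{l+1}-l-2$, so that $e_0=0$ and $e_l=2e_{l-1}+l$. Let $L$ be the largest integer $l\ge0$ with $2^{-e_l}\ge\epsilon$. Then $\log_2(2+1/\epsilon)<e_{L+1}+1<2^{L+2}$, and so

$$k\equiv n+L>\Lambda-5.$$

Define $a_0=\cdots=a_n=1$ and $a_{n+l}=2^{-e_l}$ for $1\le l\le L$. Then $a_k\ge\epsilon$ and $\sum a_j<n+2\le D$. The numbers in (4) satisfy $d_j=1/2$ for $j<n$, and

$$d_{n+l-1}<a_{n+l}/a_{n+l-1}^2=2^{-l}.$$

Hence $\sum_{j<k}d_j<n/2+1\le b$. We can thus choose $0<B_1<\cdots<B_{k+1}\le b$ satisfying (4) strictly. Put $\xi_j=a_j+\cdots+a_k$ and $\xi_{k+1}=0$.

By Hermite interpolation there is a polynomial $h$ of degree at most $2k+3$ with $h(\xi_0)=1$ and

$$h(\xi_l)=1/B_l,\qquad (1/h)'(\xi_l)=-1/a_{l-1}^2.\qquad(1\le l\le k+1)$$

Take $f(x)=x$ and $g=h-K\Pi^2$, where $\Pi(x)=\prod_{l=0}^{k+1}(x-\xi_l)$ and $K$ is large. For $j<k$ put

$$\tilde Q_j(x)=\frac1{\xi_j-x}+\frac1{h(x)},\qquad q_j=\tilde Q_j(\xi_{j+1}).$$

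Choose disjoint compact intervals $I_l$, centered at the $\xi_l$, on which $h>0$. Take them so short that $\tilde Q_j>q_j$ on $I_l$ for $l\ge j+2$, and also on the part of $I_j$ to the left of $\xi_j$. Lemma 2 permits the first requirement, and the pole at $\xi_j$ permits the second.

The function $h/\Pi^2$ is bounded outside these intervals, so for large $K$ they contain the feasible set. At a strictly feasible $x<\xi_j$,

$$Q(x,\xi_j)-\tilde Q_j(x)=\frac{K\Pi^2}{gh}\ge\frac{K\Pi^2}{h^2}.$$

On $I_{j+1}$ the last expression is at least $K\gamma(x-\xi_{j+1})^2$. Since $\tilde Q_j'(\xi_{j+1})=0$, we also have $\tilde Q_j(x)-q_j\ge-C(x-\xi_{j+1})^2$ there. The positive constants $\gamma$ and $C$ do not depend on $K$.

For large $K$, then, $\xi_{j+1}$ is the unique minimizer of $Q(x,\xi_j)$ for each $j<k$. The exact run from $\xi_0$ has $x^k=\xi_k=a_k$, and (2) holds with $y=0$. ∎

## RELATION BETWEEN THE RATE AND THE GROWTH OF THE BARRIER

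TO MEASURE the error from the optimal value, we add a second condition.

**C2.** $v_0$ is finite, the run is infinite, and $\delta_k\le\delta<\infty$ for all $k$.

Put

$$t_k\equiv f(x^k)-v_0,\qquad \rho_k\equiv t_{k+1}/t_k,\qquad q_k\equiv Q(x^{k+1},x^k).$$

By Theorem 1(a), $t_k$ decreases to zero. The least barrier value compatible with an error $t>0$ is

$$\phi(t)\equiv\inf\{B(x)\mid x\in R^0,\ f(x)\le v_0+t\}.$$

Inequality (1) has two consequences:

$$q_k\le\frac1{t_k-t}+\phi(t)+\delta,\qquad(0<t<t_k)\tag{5}$$

$$q_{k+1}-q_k\ge\frac1{\alpha_{k+1}}-\frac1{\alpha_k+\alpha_{k+1}}-\delta.\tag{6}$$

The second is obtained by taking $x=x^{k+2}$.

**THEOREM 2.** *Assume* C1, C2, *and, for some $p>0$,*

$$\limsup_{t\downarrow0}t^p\phi(t)\le c<\infty.\tag{7}$$

(a) *If $p>1$, then $\limsup k^2t_k^{\,p-1}\le8pc/(p-1)^2$.*

(b) *If $p=1$, then $\limsup t_k^{1/k}\le\rho$, where $\rho\in[0,1)$ is the solution of*

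$$(1-\rho)^2(1+\rho)(1+\sqrt c)^2=1.$$

(c) *If $p<1$, then $t_{k+1}=O(t_k^{2/(1+p)})$.*

(d) *For every $p\ge1$ and $c>0$, equality holds in* (a) *or* (b), *respectively, for an exact run on some continuous problem in one variable satisfying* (7). *The exponent in* (c) *cannot be increased.*

NOTE. The estimate $1/\alpha_k\le q_k$ alone gives $t_k=O(k^{-1/(p-1)})$ when $p>1$. Part (a) doubles this exponent.

*Proof.* (a) Fix $A>c$ and $0<\kappa<1/2$. Put $\beta_k=q_k-1/(4\alpha_k)>0$. Taking $t=\theta t_k$ in (5), with $\theta$ near 1, shows that $\beta_k\le At_k^{-p}$ for large $k$. From (6) and the inequality $1/(a+a')\le1/(4a)+1/(4a')$,

$$\beta_k-\beta_{k-1}\ge\frac1{2\alpha_k}-\delta\ge\frac\kappa{\alpha_k}$$

for large $k$. Let both estimates hold for $k\ge N$, and put $\mu=(p+1)/2$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\kappa(n-N)^2&\le\Big(\sum_{k=N}^{n-1}\alpha_kt_k^{-\mu}\Big)\Big(\sum_{k=N}^{n-1}t_k^{\mu}(\beta_k-\beta_{k-1})\Big)\\&\le\int_{t_n}^\infty t^{-\mu}\,dt\int_0^{At_n^{-p}}(A/\beta)^{\mu/p}\,d\beta=\frac{4pA}{(p-1)^2}\,t_n^{1-p}.\end{aligned}$$

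Let $n\to\infty$, and then let $A\downarrow c$ and $\kappa\uparrow1/2$.

(b) Put $z_k=t_kq_k$. Taking $t=\theta t_k$ in (5) gives

$$\limsup z_k\le\inf_{0<\theta<1}\Big(\frac1{1-\theta}+\frac c\theta\Big)=(1+\sqrt c)^2.\tag{8}$$

Fix $A>(1+\sqrt c)^2$, and choose $N$ with $z_k\le A$ for $k\ge N$. Since $1/(1-\rho_k)\le z_k$, we have $\rho_k\le1-1/A$ for these $k$. In particular $\sum t_k<\infty$.

Multiply (6) by $t_{k+1}$ and use $\rho_kz_k\ge z_k-A(1-\rho_k)$. For $k\ge N$ this gives

$$z_{k+1}-z_k\ge\frac1{1-\rho_{k+1}}-\frac{\rho_k}{1-\rho_k\rho_{k+1}}-A(1-\rho_k)-\delta t_{k+1}.\tag{9}$$

By the inequality of the arithmetic and geometric means,

$$\frac{\rho_k}{1-\rho_k\rho_{k+1}}=\sum_{j\ge0}\rho_k^{j+1}\rho_{k+1}^j\le\sum_{j\ge0}\frac{(j+1)\rho_k^{2j+1}+j\rho_{k+1}^{2j+1}}{2j+1}.$$

The sum of the left side over $N\le k<n$ is therefore at most $\sum_{k=N}^n\rho_k/(1-\rho_k^2)$. Now sum (9) over the same range. All end terms are bounded, so

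$$\sum_{k=N}^{n-1}F(\rho_k)\le C,\qquad F(r)\equiv\frac1{1-r^2}-A(1-r),$$

with $C$ independent of $n$.

The function $F$ is convex and strictly increasing on $[0,1)$. Its value at the geometric mean $(t_n/t_N)^{1/(n-N)}$ of the $\rho_k$ is thus at most $C/(n-N)$. Hence $\limsup t_n^{1/n}$ does not exceed the zero of $F$, which satisfies $A(1-r)^2(1+r)=1$. Let $A\downarrow(1+\sqrt c)^2$.

(c) Put $\tau=t_k^{2/(1+p)}$, which is less than $t_k/2$ for large $k$. By (5),

$$\frac1{t_k}+\frac{t_{k+1}}{t_k^2}\le\frac1{\alpha_k}\le q_k\le\frac1{t_k}+\frac{2\tau}{t_k^2}+(c+1)\tau^{-p}+\delta$$

for large $k$. Since $t_k^2\tau^{-p}=\tau$ and $t_k^2\le\tau$, it follows that $t_{k+1}=O(\tau)$.

(d) Take a sequence $t_k$ strictly decreasing to zero, with $\alpha_k=t_k-t_{k+1}$, and a number $B_1>0$. Define $B_2,B_3,\dots$ by equality in (4), with $\xi_k=t_k$. Put $q_k=B_{k+1}+1/\alpha_k$. Then (6) holds as an equality with $\delta=0$. In both examples below, $B_k\to\infty$. Define

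$$E(x)=\max\{q_j-1/(t_j-x)\mid t_j>x\}.\qquad(0<x\le t_1)$$

This function is continuous and nonincreasing, and Lemma 2 gives $E(t_l)=B_l$ for $l\ge1$.

Let $f(x)=x$. Let $g(x)=1/E(\min(x,t_1))$ for $x>0$, and $g(x)=x$ for $x\le0$. Then $g$ is continuous. Also $Q(x,t_j)\ge q_j$ for $0<x<t_j$, with equality at $t_{j+1}$. Thus $x^k=t_k$ is an exact run, $v_0=0$, and $\phi=E$ near zero.

For $p=1$, take $t_k=\rho^k$ with $\rho$ as in (b), and choose $B_1$ so that $q_0=(1+\sqrt c)^2$. The equation defining $\rho$ shows that $B_1>0$ and that $q_k=(1+\sqrt c)^2/t_k$ for all $k$. By the Cauchy–Schwarz inequality, $q_j\le c/x+1/(t_j-x)$ for $0<x<t_j$. Hence $E(x)\le c/x$, and (7) holds.

For $p>1$, take $t_k=C(k+1)^{-\nu}$, where $\nu=2/(p-1)$ and $C^{p-1}=8pc/(p-1)^2$. Then $q_{k+1}-q_k\sim1/(2\alpha_k)\sim k^{\nu+1}/(2C\nu)$. Since $\nu+2=\nu p$,

$$t_k^pq_k\to\frac{C^{p-1}}{2\nu(\nu+2)}=c.$$

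As $E(x)\le q_k$ on $[t_{k+1},t_k)$, condition (7) holds. Also $k^2t_k^{p-1}\to C^{p-1}$, as required.

For $p<1$, take $f(x)=x$ and $g(x)=x^p$ on $[0,\infty)$. Exact minimization gives $t_{k+1}^{1+p}=p\alpha_k^2\sim pt_k^2$. ∎

## RELATION BETWEEN THE RATE AND THE MULTIPLIERS

THE VALUE of the perturbed problem is

$$v(s)\equiv\inf\{f(x)\mid g_i(x)\ge s_i,\ \text{all } i\}.$$

Part of the next theorem uses the following condition.

**C3.** $X$ is a convex subset of a real vector space, $f$ is convex, and the $g_i$ are concave.

Under C3, let $U$ be the set of Lagrange multipliers, that is, of vectors $u\ge0$ with $f(x)-\sum u_ig_i(x)\ge v_0$ for all $x\in X$.

**THEOREM 3.** *Assume* C1 *and* C2.

(a) *If* C3 *holds, then*

$$\lim_{k\to\infty}\frac{t_{k+1}}{t_k}=\frac S{1+S},\tag{10}$$

*with $S=\max_{u\in U}\sum_i\sqrt{u_i}$. If the run is also exact, then $t_{k+1}/t_k\le S_0/(1+S_0)$ for every $k$, where $S_0=\sqrt{t_0B(x^0)}$.*

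(b) *Without* C3, *if $v$ is finite near $0$ and differentiable at $0$ with gradient $u$, then* (10) *holds with $S=\sum_i\sqrt{u_i}$.*

(c) *If $f$ is bounded below on $X$, the hypothesis of* (b) *holds for the constraints $g_i(x)-s_i\ge0$, for almost every $s$ for which they admit a strictly feasible point.*

NOTE. At a nondegenerate solution of a smooth convex program, the ratio (10) is classical; see reference 5. The multiplier that maximizes $\sum\sqrt{u_i}$ is familiar as the limit of the dual barrier trajectory; see Auslender, Cominetti, and Haddou [11]. Part (a) requires neither differentiability, nor a unique multiplier, nor the existence of an optimal point.

**LEMMA 3.** *Let $V$ be a nonempty compact convex set of nonnegative vectors, and put $\omega(s)=\max_{u\in V}u\cdot s$. If $v(s)=v_0+\omega(s)+o(|s|)$ as $s\to0$, then $t\phi(t)\to S^2$ as $t\downarrow0$, where $S=\max_{u\in V}\sum\sqrt{u_i}$.*

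*Proof.* We use Sion's minimax theorem [14]: infimum and maximum may be interchanged for a continuous convex-concave function on a product of convex sets when the maximizing variable ranges over a compact set. With the homogeneity of $\omega$, it gives

$$2\Big(\inf_{s>0}\omega(s)\sum\frac1{s_i}\Big)^{1/2}=\inf_{s>0}\Big(\omega(s)+\sum\frac1{s_i}\Big)=\max_{u\in V}\inf_{s>0}\sum\Big(u_is_i+\frac1{s_i}\Big)=2S.\tag{11}$$

Fix $s>0$ and $\gamma>0$, and put $t=\tau[\omega(s)+\gamma]$. For small $\tau>0$ there is an $x$ with $g_i(x)\ge\tau s_i$ for all $i$ and $f(x)\le v_0+t$. Hence $t\phi(t)\le[\omega(s)+\gamma]\sum1/s_i$. By (11), $\limsup t\phi(t)\le S^2$.

Conversely, fix $L>0$. Let $x\in R^0$ satisfy $f(x)\le v_0+t$, and put $s_i=\min(g_i(x),Lt)$. Then $v(s)\le v_0+t$, so $\omega(s)\le[1+o(1)]t$, uniformly in $x$. Also $\sum1/s_i\le B(x)+m/(Lt)$. By (11),

$$S^2\le[1+o(1)][tB(x)+m/L].$$

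Take the infimum over $x$, let $t\downarrow0$, and then let $L\to\infty$. ∎

*Proof of Theorem 3.* We first show that $t\phi(t)\to S^2$ implies (10). By (8), $\limsup t_kq_k\le(1+S)^2$. On the other hand, $B(x^{k+1})\ge\phi(t_{k+1})$, so

$$t_kq_k\ge\frac1{1-\rho_k}+\frac{t_{k+1}\phi(t_{k+1})}{\rho_k}.$$

If $S=0$, this forces $\rho_k\to0$. If $S>0$, every limit point $r$ of $\{\rho_k\}$ lies in $(0,1)$ and satisfies $1/(1-r)+S^2/r\le(1+S)^2$. The only solution is $r=S/(1+S)$.

(a) Moving a feasible point slightly toward $x^0$ shows that $v(0)=v_0$. The function $v$ is convex, is finite at $0$, and by C1 is less than $+\infty$ near $0$. It is therefore finite and Lipschitz near $0$, its subdifferential $\partial v(0)$ is nonempty, compact, and convex, and

$$v(s)=v_0+\max_{u\in\partial v(0)}u\cdot s+o(|s|)$$

(see reference 15, Sections 10 and 23). The definition of $v$ gives $\partial v(0)=U$. Lemma 3 now yields (10).

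For the second assertion, let $x,z\in R^0$ and $0<\lambda<1$. Concavity gives $B((1-\lambda)x+\lambda z)\le B(x)/(1-\lambda)$. Letting $f(z)\to v_0$, we obtain

$$\phi(t)\le[f(x)-v_0]B(x)/t.\qquad(0<t\le f(x)-v_0)\tag{12}$$

In an exact run, (5) holds with $\delta=0$. Taking $t=t_{k+1}$ gives $B(x^{k+1})\le\phi(t_{k+1})$. Hence (12), with $x=x^0$, gives $t_{k+1}B(x^{k+1})\le S_0^2$.

Next apply (5) and (12) with $x=x^{k+1}$. They show that the function

$$t\mapsto\frac1{t_k-t}+\frac{t_{k+1}B(x^{k+1})}t$$

is minimized over $(0,t_{k+1}]$ at the right endpoint. Its derivative there is nonpositive, so

$$t_{k+1}^2/\alpha_k^2\le t_{k+1}B(x^{k+1})\le S_0^2.$$

This is the asserted bound.

(b) We have $v(0)\le v_0\le v(s)$ for $s>0$, so continuity gives $v(0)=v_0$. Since $v$ is nondecreasing in each variable, $u\ge0$. Apply Lemma 3 with $V=\{u\}$.

(c) The vectors $s$ that admit a strictly feasible point form an open set, on which $v$ is finite and nondecreasing in each variable. By the theorem of Chabrillac and Crouzeix [13], a real function of several variables that is nondecreasing in each of them is differentiable almost everywhere. The value function of the shifted problem is a translate of $v$, so the assertion follows. ∎

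## ADVANTAGES AND LIMITATIONS OF THE Q FUNCTION

THEOREM 1 shows that convexity can improve the leading term of the iteration count by at most a constant factor. Take $f(x)=x$ and $g(x)=x/S^2$, with $S=\tfrac12\sqrt{Db}$, $y=D/4$, and $x^0=5D/4$. Then $B(y)=b$, and the exact run is $x^k=x^0[S/(1+S)]^k$. It stays above $y$ for all $k\le S\ln5$, which is more than $0.80\sqrt{Db}$. For arbitrary functions the leading term is less than $1.42\sqrt{Db}$. The same linear program gives equality in the bound $t_{k+1}/t_k\le S_0/(1+S_0)$ of Theorem 3(a).

The estimates count subproblems, each minimized globally to within its tolerance. They do not bound the work inside a subproblem, which may be large without convexity. They concern objective values, and make no claim that the points $x^k$ converge when the solution is not unique.

Finally, the feasible set constructed in Theorem 1(c) is disconnected. The extremal problems of Theorem 2(d) for $p\ge1$ are only continuous, and their subproblems have more than one minimizer. We have not determined whether the constants of Theorem 2 can be lowered for smooth data.
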